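# Separation between Fixed-Kernel and Feature-Learning Probability Metrics for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known separations between fixed-kernel and feature-learning discriminators rest on special distributions. We determine the separation for an arbitrary data distribution on the unit ball of $\mathbb R^d$, against the kernel that is best for that distribution. With $n$ samples, a feature-learning discriminator controls all one-dimensional marginals to accuracy $n^{-1/2}$. We prove that the best kernel controls them only at the rate at which the empirical measure converges in the *full* Wasserstein distance, up to logarithms and a factor $\sqrt d$. Passing to normalized linear images of the data gives matching bounds with no dependence on $d$, down to a threshold $n^{-1/4}$ that cannot be lowered. The lower bound extends to every integral probability metric of cotype 2, and thereby to the 1-Wasserstein distance with any fixed ground metric and to sliced distances with any fixed slicing measure. Finally, we give a model on which minimum-MMD estimation prefers memorizing one training point to returning the true distribution.

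## 1 Introduction

A generative model is trained or evaluated by comparing its samples with data through a class of test functions. Moment matching networks [18] fix a kernel in advance and use its maximum mean discrepancy (MMD). Adversarial methods learn the features of the discriminator, and have been observed to produce better samples [17].

Domingo-Enrich and Mroueh [7] proposed that the reason is the weakness of fixed-kernel metrics. They compared the integral probability metrics (IPMs) of two spaces of two-layer networks, the feature-learning space $\mathcal F_1$ and the kernel space $\mathcal F_2$ of [2]. On pairs built from Legendre harmonics, they found that the first exceeds the second by an exponential factor. They also related the $\mathcal F_1$ IPM to the max-sliced Wasserstein distance, and asked for a more general theory.

Such examples leave two objections open. Real data are not uniform on a sphere: they are anisotropic and may have low intrinsic dimension. Moreover, practical kernels are tuned to the data, for instance through pretrained features. So the question is how well the *best* kernel can do on a *given* data distribution $\mu$. Our contributions are the following.

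1. We answer this question for every $\mu$ on the unit ball. The best kernel controls the max-sliced Wasserstein distance at the empirical Wasserstein rate of $\mu$ (Theorem 1). In fixed dimension, a kernel gains only logarithmic factors from having to check one-dimensional marginals in place of the whole distribution.
2. We identify the geometric cause, which is cotype. The same obstruction then applies to fixed transport costs and fixed slicing measures (Theorem 2).
3. We turn the weakness of the metric into a failure of the estimator. This holds for exact minimizers and for kernels designed with knowledge of the model (Theorem 3).

Feature learning therefore has a statistical advantage over all kernels whenever the data suffer from the curse of dimensionality in optimal transport, and that curse measures the advantage.

## 2 Related work

The separation in [7] concerns the $\mathcal F_2$ kernel on the sphere. Domingo-Enrich [8] gave a Euclidean version. On the Boolean cube, Leyton-Ortega and Hamilton [16] showed that every normalized kernel is nearly blind to some parity perturbation. These results start from a specific base measure.

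Lower bounds against all linear methods go back to Barron [3]. Wu and Long [26] bound Kolmogorov widths through the spectrum of a covariance operator, and evaluate the bound on the sphere. E and Wojtowytsch [10] use slow Wasserstein convergence to separate function spaces. Shamir [22] uses cosines with random frequencies to prove hardness for input densities with a concentrated Fourier transform. We borrow the covariance argument from this literature, and the random cosine representation of the Gaussian kernel from [21]. What we add is an amplitude adapted to an arbitrary measure, and kernels that match the resulting bound.

Empirical Wasserstein rates are usually studied through multiscale partitions [9, 25], and ours are built by region growing [1]. Vayer and Gribonval [24] bound Wasserstein distances by kernel norms on restricted models. For a given pair of measures, the Wasserstein distance is in general bounded only by a power of the max-sliced distance with exponent of order $1/d$; see [19]. Theorem 1 is thus not a consequence of a comparison between these two distances. Minimum-MMD estimators are analyzed in [5].

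## 3 Framework

### 3.1 Notation

Let $B$ be the closed unit ball of $\mathbb R^d$ and $\mathcal P(B)$ its Borel probability measures. We fix $\mu\in\mathcal P(B)$ and $n\ge3$, and write $\mu_n$ for the empirical measure of $n$ independent samples. We set $\ell=\log n$ and $\mu(h)=\int h\,d\mu$. The Frobenius norm is $\|\cdot\|_F$, and $\mathcal W$ is the 1-Wasserstein distance. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 3.2 Feature-learning metrics

The ReLU $\mathcal F_1$ IPM and the max-sliced Wasserstein distance are

$$d_{\mathcal F_1}(\mu,\nu)=\sup_{(\theta,b)\in\mathbb S^d}\big|(\nu-\mu)\big((\langle\theta,\cdot\rangle+b)_+\big)\big|,\qquad \overline{\mathcal W}(\mu,\nu)=\sup_{|\theta|=1,\ \mathrm{Lip}(g)\le1}(\nu-\mu)\big(g(\langle\theta,\cdot\rangle)\big).$$

The second is the IPM of two-layer networks in which each neuron has its own 1-Lipschitz activation. The two are polynomially equivalent [7, Theorem 4]. Both are estimable at the parametric rate: Boedihardjo [4] proved that for all $d$ and $\mu\in\mathcal P(B)$,

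$$\mathbb E\,\overline{\mathcal W}(\mu,\mu_n)\le Cn^{-1/2}.\tag{1}$$

We also use a variant of the subspace robust distance of [20],

$$\mathcal S(\mu,\nu)=\sup_{A\in\mathbb R^{d\times d},\ \|A\|_F\le1}\mathcal W(A_\#\mu,A_\#\nu).$$

Its test functions include all 1-Lipschitz networks, of any depth, placed on a linear layer of Frobenius norm at most one. We have $d_{\mathcal F_1}\le\overline{\mathcal W}\le\mathcal S\le\mathcal W$. The *Wasserstein rates* of $\mu$ are

$$w_n(A)=\mathbb E\,\mathcal W(A_\#\mu,A_\#\mu_n),\qquad w_n=w_n(I),\qquad s_n=\sup_{\|A\|_F\le1}w_n(A).$$

They satisfy $w_n/\sqrt d\le s_n\le w_n$.

### 3.3 Fixed-kernel metrics

A kernel is a function $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ is a measurable map from $B$ to a separable Hilbert space and $\mu(\|\varphi\|^2)<\infty$. It may depend on $\mu$ and $n$ in any way. We set $\mathrm{MMD}_k(\mu,\nu)=\|\nu(\varphi)-\mu(\varphi)\|$, with value $+\infty$ if $\varphi$ is not $\nu$-integrable. The *noise level* of $k$ is

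$$\eta_n(k)=\big(\mathbb E\,\mathrm{MMD}_k^2(\mu,\mu_n)\big)^{1/2}=\frac{\tau}{\sqrt n},\qquad\text{where }\tau^2=\mu\big(\|\varphi-\mu(\varphi)\|^2\big).$$

A generator within this distance of $\mu$ scores as well as a sample of real data. The *resolution* of the best kernel is

$$R_n=\inf_k\ \sup\big\{\overline{\mathcal W}(\mu,\nu):\ \nu\in\mathcal P(B),\ \mathrm{MMD}_k(\mu,\nu)\le\eta_n(k)\big\}.$$

This quantity is nonincreasing in $n$. It should be compared with the rate $n^{-1/2}$ in (1).

## 4 Separation between feature learning and the best kernel

Write $\Delta_n=s_n/(\log n)^{5/2}$. The following result is proved in Appendices A and B.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold for all $d$, all $\mu\in\mathcal P(B)$ and all $n\ge3$.*

*(i) Suppose that $s_n\ge C_0\ell^2/\sqrt n$. For every kernel $k$ there is a probability measure $\nu$ with $\frac23\mu\le\nu\le\frac43\mu$ such that*

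$$\mathrm{MMD}_k(\mu,\nu)\le\eta_n(k),\qquad\overline{\mathcal W}(\mu,\nu)\ge c\Delta_n,\qquad d_{\mathcal F_1}(\mu,\nu)\ge c\Delta_n^2.$$

*(ii) There is a bounded kernel $k$ with $\eta_n(k)\le n^{-1/2}$ such that, for all $\nu\in\mathcal P(B)$,*

$$\mathcal S(\mu,\nu)\le C\ell^2\,(s_n+n^{-1/4})\,\big(1+n\,\mathrm{MMD}_k^2(\mu,\nu)\big).$$

*(iii) There is a bounded kernel $k$ with $\eta_n(k)\le n^{-1/2}$ such that, for all $\nu\in\mathcal P(B)$,*

$$\mathcal W(\mu,\nu)\le C\ell^2\,(w_n+n^{-1/2})\,\big(1+\sqrt n\,\mathrm{MMD}_k(\mu,\nu)\big).$$

*Consequently,*

$$\frac{c\,s_n}{\ell^{5/2}}-\frac C{\sqrt n}\ \le\ R_n\ \le\ C\ell^2\min\big\{s_n+n^{-1/4},\ w_n+n^{-1/2}\big\}.\tag{2}$$

Thus $R_n+n^{-1/2}$ and $w_n+n^{-1/2}$ agree up to logarithms and a factor $\sqrt d$. The quantities $R_n+n^{-1/4}$ and $s_n+n^{-1/4}$ agree up to logarithms alone. The same bounds hold if $\overline{\mathcal W}$ is replaced by any metric between $\overline{\mathcal W}$ and $\mathcal S$. For a kernel, matching one Lipschitz neuron is as hard as matching all the deep networks in $\mathcal S$.

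**Examples.**

- *Intrinsic dimension $s>2$.* Suppose that balls of radius $r\le1$ centered in the support have mass comparable to $r^s$. Then $w_n\asymp n^{-1/s}$ [9, 25], so $R_n=n^{-1/s+o(1)}$.
- *The uniform measure on the sphere.* Here $w_n\ge c$ for $n\le e^{cd}$. For large $d$, every kernel needs $e^{cd}$ samples to reach resolution $cd^{-3}$. Feature learning reaches it with $O(d^6)$ samples.
- *Power-law spectra.* Let the coordinates be independent, with the $j$-th uniform on $[-c_\beta j^{-\beta},c_\beta j^{-\beta}]$ and $\beta>1/2$. Projecting on the first $\lceil\ell\rceil$ coordinates and comparing volumes gives $s_n\gtrsim_\beta\ell^{-\beta}$ for $n\le e^d$. Hence $R_n\gtrsim_\beta(\log n)^{-\beta-5/2}$ for $n_0(\beta)\le n\le e^d$. Anisotropy of this kind does not close the gap.

The term $n^{-1/4}$ in (2) cannot be reduced by any power of $n$.

**Proposition 1.** *If $\mu$ is uniform on $\mathbb S^{d-1}$ and $d\ge64n$, then $s_n\le n^{-1/2}$ and $R_n\ge n^{-1/4}/4$.*

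**Stein discrepancies and debiasing.** A kernel Stein discrepancy with target $\mu$ is the MMD of a Stein kernel, which depends on $\mu$. Part (i) therefore covers every such discrepancy with finite noise level. An unbiased U-statistic can detect differences below $\eta_n(k)$. Remark 1 in Appendix B shows that part (i) still holds at that finer level, with $n^2$ in place of $n$.

**Idea of the proof.** At each scale we split $\mu$ into cells of mass at least $1/n$ and a diffuse remainder. One statistic of these partitions controls both $w_n(A)$ and $R_n$. For the lower bound, we multiply $\mu$ by a random plane wave whose amplitude on each cell equals the relative sampling fluctuation of that cell. Its covariance is dominated by that of sampling noise, and the expected squared MMD depends only on this covariance. A neuron aligned with the wave adds the contributions of all the cells with the same sign. For the upper bound, the partitions supply the features, and a minimax argument combines the kernels obtained for different maps $A$.

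## 5 Separation for fixed costs and fixed slices

Let $\mathcal F$ be a uniformly bounded class of measurable functions, which may depend on $\mu$. For signed measures $\zeta$ of total mass zero, put $\|\zeta\|_{\mathcal F}=\sup_{h\in\mathcal F}|\zeta(h)|$. We assume that these suprema are measurable, and set $\eta_n(\mathcal F)=(\mathbb E\|\mu_n-\mu\|_{\mathcal F}^2)^{1/2}$.

We say that this IPM has *cotype $q\ge2$ with constant $T\ge1$ at size $n$* if

$$\Big(\sum_{j=1}^n\|\zeta_j\|_{\mathcal F}^q\Big)^{1/q}\le T\,\mathbb E\Big\|\sum_{j=1}^n\varepsilon_j\zeta_j\Big\|_{\mathcal F}\tag{3}$$

whenever $\zeta_1,\dots,\zeta_n$ have mass zero and are supported on a common set of at most $2n$ points. Here the $\varepsilon_j$ are independent uniform signs.

**Theorem 2.** *Suppose that (3) holds and $s_n\ge C_0\ell^2/\sqrt n$. There is a probability measure $\nu$ with $\frac23\mu\le\nu\le\frac43\mu$ such that*

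$$\|\nu-\mu\|_{\mathcal F}\le CT\ell\,n^{\frac12-\frac1q}\,\eta_n(\mathcal F),\qquad\overline{\mathcal W}(\mu,\nu)\ge c\Delta_n,\qquad d_{\mathcal F_1}(\mu,\nu)\ge c\Delta_n^2.$$

**Corollary 1.** *Let $\|\cdot\|_{\mathcal F}$ be the 1-Wasserstein distance of any bounded measurable ground pseudometric, or an average of such distances. If $s_n\ge C_0\ell^2/\sqrt n$, some $\nu\in\mathcal P(B)$ satisfies $\|\nu-\mu\|_{\mathcal F}\le\eta_n(\mathcal F)$ and $\overline{\mathcal W}(\mu,\nu)\ge c\,s_n/\ell^{9/2}$.*

The proofs are in Appendix C. The corollary includes transport in a pretrained feature space, and sliced 1-Wasserstein distances with any fixed distribution of linear or nonlinear slices.

Theorem 2 also constrains every alternative to feature learning. Let $\mu$ be uniform on $B$ with $d\ge3$, so that $s_n\gtrsim_d n^{-1/d}$. Suppose that $\eta_n(\mathcal F)=O(n^{-1/2})$ and that $\overline{\mathcal W}(\mu,\nu)\lesssim\|\nu-\mu\|_{\mathcal F}^\beta$ for all $\nu$. If (3) holds with $T$ independent of $n$, then letting $n\to\infty$ gives

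$$q\ge\beta d.$$

The $\mathcal F_2$ and $\mathcal F_1$ IPMs are the $L^2$ and $L^\infty$ norms of the same family of moment differences [7]. Since $L^q$ has cotype $q$ for $2\le q<\infty$, no $L^q$ average of any features can replace the maximum unless $q$ grows with the dimension.

## 6 Separation between minimum distance estimators

A weak metric need not give a bad estimator, since an exact minimizer can exploit very small differences in the loss. The next result, proved in Appendix D, exhibits a model on which this does not help. We consider kernels with $\tau>0$ and

$$\mu\big(\|\varphi-\mu(\varphi)\|^4\big)\le\sqrt n\,\tau^4.\tag{4}$$

This condition excludes kernels whose variance comes from very rare points. It holds if $k(x,x)\le1$ and $\tau^2\ge4/\sqrt n$. It also holds for every rotation-invariant kernel when $\mu$ is uniform on the sphere.

**Theorem 3.** *Let $N=n^{20}$ and $M=n^9$. Suppose that $s_N\ge C_1\ell^2/\sqrt n$, where $C_1$ is a large absolute constant. There are probability measures $\nu_1,\dots,\nu_M$ between $\frac23\mu$ and $\frac43\mu$ such that the model*

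$$\mathcal M=\{\nu_1,\dots,\nu_M\}\cup\{(1-\epsilon)\mu+\epsilon\delta_x:\ x\in B,\ 0\le\epsilon\le1/n\}$$

*has the following properties.*

*(i) For all $i$ and all $\nu\in\mathcal M\setminus\{\nu_i\}$, we have $\overline{\mathcal W}(\nu_i,\nu)\ge c\Delta_N$ and $d_{\mathcal F_1}(\nu_i,\nu)\ge c\Delta_N^2$.*

*(ii) For every kernel satisfying (4), there is an $i$ such that the following holds. If $\hat\nu$ is the empirical measure of independent samples $X_1,\dots,X_n$ from $\nu_i$, then with probability at least $1-Cn^{-1/8}$,*

$$\min_{l\le n}\ \mathrm{MMD}_k\big((1-n^{-3})\mu+n^{-3}\delta_{X_l},\ \hat\nu\big)<\mathrm{MMD}_k(\nu_i,\hat\nu).$$

On this event, every minimum-MMD estimator over $\mathcal M$ has max-sliced error at least $c\Delta_N$. The model is well specified and is fixed before the kernel. In contrast, (1) and the triangle inequality show that minimizing $\overline{\mathcal W}$ or $d_{\mathcal F_1}$ gives expected error $Cn^{-1/2}$ in the respective metric. For the uniform measure on the sphere, this is an exponential separation in sample complexity at accuracy $cd^{-3}$. We have not optimized the exponent 20.

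## 7 Conclusions and discussion

The advantage of feature learning over fixed kernels is governed by a classical quantity, the Wasserstein rate of the data. No choice of kernel, ground metric or slicing measure removes it, even with full knowledge of the data distribution.

Three limitations remain. First, the bounds lose logarithmic factors, which matter when $s_n$ itself decays logarithmically. Second, for the ReLU metric $d_{\mathcal F_1}$ they determine the resolution only up to a square. Third, the results are statistical: we do not claim that gradient descent finds the separating neuron.

## A Preliminaries on multiscale partitions

Fix a matrix $A$ of operator norm at most one, and let $\rho(x,y)=|A(x-y)|$. In this appendix, distances, diameters and closed balls $B(x,r)$ refer to $\rho$. Note that $\rho\le2$ on $B$.

**Lemma 1.** *For every $r>0$, there is a Borel partition of $B$ into a finite family $\mathcal Q$ of cells and a remainder $L$, together with cores $Q^\circ\subseteq Q$ for $Q\in\mathcal Q$, such that:*

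*(a) every cell has diameter at most $7\ell r$;*

*(b) $\mu(Q^\circ)\ge\max\{1/n,\ \mu(Q)/2\}$;*

*(c) points of different cores are at distance greater than $r$;*

*(d) $\mu(L\cap B(x,r))<1/n$ for every $x\in L$.*

*For $r=2$, the partition is $\mathcal Q=\{B\}$, $L=\emptyset$.*

*Proof.* Start with $V=B$. Suppose that some $x\in V$ has $\mu(V\cap B(x,r))\ge1/n$. Let $t\ge1$ be the least integer with

$$\mu(V\cap B(x,(t+1)r))\le2\mu(V\cap B(x,tr)).$$

The mass more than doubles at each earlier step, so $t\le\log_2n+1$. Set $Q^\circ=V\cap B(x,tr)$ and $Q=V\cap B(x,(t+1)r)$, remove $Q$ from $V$, and repeat. The process stops after at most $n$ steps, and $L$ is what remains. Properties (b) and (d) hold by construction. Property (a) follows from $2(t+1)\le7\ell$. Later cores avoid $B(x,(t+1)r)$, which gives (c). ∎

Let $J=\lceil\log_2n\rceil+1$ and $r_j=2^{1-j}$ for $0\le j\le J$, so that $r_0=2$ and $r_J\le1/n$. Fix a partition $(\mathcal Q_j,L_j)$ at each scale $r_j$, and define

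$$Z_j=\sum_{Q\in\mathcal Q_j}\sqrt{\mu(Q)},\qquad\gamma(A)=\max_{0\le j\le J}\ r_j\Big(\mu(L_j)+\frac{Z_j}{\sqrt n}\Big).$$

The scale $j=0$ shows that $\gamma(A)\ge2/\sqrt n$.

**Lemma 2.** $\gamma(A)\le C\,(w_n(A)+n^{-1/2})$.

*Proof.* Let $\mathcal L$ be the class of functions that are 1-Lipschitz for $\rho$ and bounded by one. For independent samples $X_l\sim\mu$ and uniform signs $\varepsilon_l$, put

$$\mathfrak R=\mathbb E\sup_{h\in\mathcal L}\frac1n\sum_{l=1}^n\varepsilon_lh(X_l).$$

Centering $h$ costs at most $\mathbb E|\sum_l\varepsilon_l|/n$. Desymmetrization then gives $\mathfrak R\le2w_n(A)+n^{-1/2}$.

Fix $r=r_j$. Any assignment of values $\pm r/2$ to sets at mutual distance at least $r$ extends to a member of $\mathcal L$. Suppose that the assignment depends only on the sample and on the signs of the sample points in those sets. Then the other sample points contribute zero in expectation.

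Apply this first to the cores. For $S=\sum_l\varepsilon_l1_{Q^\circ}(X_l)$ and $m=n\mu(Q^\circ)\ge1$, we have $\mathbb ES^2=m$ and $\mathbb ES^4\le4m^2$. Hölder's inequality gives $\mathbb E|S|\ge\sqrt m/2$. Hence

$$\mathfrak R\ge\frac r4\sum_{Q\in\mathcal Q_j}\sqrt{\mu(Q^\circ)/n}\ge\frac{rZ_j}{6\sqrt n}.$$

Next apply it to the sample points in $L_j$ that have no other sample point of $L_j$ within distance $r$. By (d), their expected number is at least $n\mu(L_j)(1-1/n)^{n-1}\ge n\mu(L_j)/e$. So $\mathfrak R\ge r\mu(L_j)/6$. Adding the two bounds gives $\gamma(A)\le12\mathfrak R$. ∎

**Lemma 3.** *There is a bounded kernel $k_A$ with $\int k_A(x,x)\,d\mu(x)\le1$ and the following properties.*

*(a) For all $\nu\in\mathcal P(B)$,*

$$\mathcal W(A_\#\mu,A_\#\nu)\le C\ell^2\gamma(A)\big(1+\sqrt n\,\mathrm{MMD}_{k_A}(\mu,\nu)\big).$$

*In particular, $w_n(A)\le C\ell^2\gamma(A)$.*

*(b) Let $(g,U)$ be a random pair taking finitely many values, with $g$ 1-Lipschitz, $\|U\|_F\le1$ and $\mathbb E\,U^\top U=A^\top A$. Put $h(x)=g(Ux)$. There are $\alpha,\beta\ge0$, depending on $(g,U)$, such that*

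$$|(\nu-\mu)(h)|\le\alpha+\beta\sqrt n\,\mathrm{MMD}_{k_A}(\mu,\nu)\quad\text{for all }\nu\in\mathcal P(B),$$

*and $\mathbb E\alpha+(\mathbb E\beta^2)^{1/2}\le C\ell^2(\gamma(A)+n^{-1/4})$.*

*Proof.* Write $\gamma=\gamma(A)$ and $\zeta=\nu-\mu$. Add a last level with $\mathcal Q_{J+1}=\emptyset$, $L_{J+1}=B$ and $Z_{J+1}=0$.

*Step 1: a telescoping identity.* Define Markov kernels by $P_j(x,\cdot)=\mu(\cdot\mid Q)$ for $x\in Q\in\mathcal Q_j$, and $P_j(x,\cdot)=\delta_x$ for $x\in L_j$. Each preserves $\mu$. For $1\le j\le J+1$, the kernel $P_{j-1}$ moves points by at most $D_j:=7\ell r_{j-1}$. The definition of $\gamma$, together with $r_J\le1/n$ and $\gamma\ge2/\sqrt n$, gives

$$D_j\Big(\mu(L_j)+\frac{Z_j+1}{\sqrt n}\Big)\le21\ell\gamma.\tag{5}$$

The partitions need not be nested, so we compose these kernels. As operators on functions, let $T_j=P_{J+1}P_J\cdots P_j$ and $T_{J+2}=I$. The functions

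$$\psi_{j,Q}=T_{j+1}1_Q,\qquad\psi_j=T_{j+1}1_{L_j}$$

take values in $[0,1]$ and have $\mu$-means $\mu(Q)$ and $\mu(L_j)$.

For bounded $h$, put $h_j=h-P_{j-1}h$. Then $T_jh_j=T_jh-T_{j-1}h$, while $T_{J+1}h=h$ and $T_0h=\mu(h)$. Summing over $j$ and using $T_j=T_{j+1}P_j$ yields

$$\zeta(h)=\sum_{j=1}^{J+1}\Big[\sum_{Q\in\mathcal Q_j}\mu(h_j\mid Q)\,\zeta(\psi_{j,Q})+\zeta\big(T_{j+1}(h_j1_{L_j})\big)\Big].\tag{6}$$

*Step 2: the kernel.* Define the matrix-valued functions

$$H_j(x)=\int(x-y)(x-y)^\top P_{j-1}(x,dy),\qquad G_j=T_{j+1}(H_j1_{L_j}).$$

Both have Frobenius norm at most 4. Let

$$\varphi_j=\Big(\big(\mu(Q)^{-1/4}Z_j^{-1/2}\psi_{j,Q}\big)_{Q\in\mathcal Q_j},\ \psi_j,\ \tfrac14G_j\Big),\qquad k_A(x,y)=\frac1{3(J+1)}\sum_{j=1}^{J+1}\langle\varphi_j(x),\varphi_j(y)\rangle.$$

Each of the three blocks of $\varphi_j$ has second moment at most one under $\mu$, so $\int k_A(x,x)\,d\mu\le1$. With $m_j=\|\zeta(\varphi_j)\|$, we have

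$$\sum_jm_j^2=3(J+1)\,\mathrm{MMD}_{k_A}^2(\mu,\nu).\tag{7}$$

By Cauchy–Schwarz, the sum over $Q$ in (6) has absolute value at most $u_jm_j$, where

$$u_j^2=Z_j\sum_{Q\in\mathcal Q_j}\mu(h_j\mid Q)^2\sqrt{\mu(Q)}.$$

*Step 3: proof of (a).* Let $h$ be 1-Lipschitz for $\rho$. Then $|h_j|\le D_j$, so $u_j\le D_jZ_j$. The last term in (6) has absolute value at most

$$D_j(\nu+\mu)(\psi_j)\le D_j(2\mu(L_j)+m_j).$$

By (5), $|\zeta(h)|\le C\ell\gamma\sum_j(1+\sqrt n\,m_j)$. Now use (7), Cauchy–Schwarz, $J+1\le C\ell$ and Kantorovich duality. The bound on $w_n(A)$ follows by taking $\nu=\mu_n$, since $\mathbb E\,\mathrm{MMD}_{k_A}(\mu,\mu_n)\le n^{-1/2}$.

*Step 4: proof of (b).* Let $q_j(x)=\langle U^\top U,H_j(x)\rangle$. Jensen's inequality gives $h_j(x)^2\le q_j(x)$. For every $x$,

$$\mathbb E\,q_j(x)=\int\rho(x,y)^2P_{j-1}(x,dy)\le D_j^2.$$

It follows that $\mathbb Eu_j^2\le D_j^2Z_j^2$.

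Put $t_j=D_j+n^{-1/4}$. We use $|h_j|\le(t_j+q_j/t_j)/2$, the identity $\nu+\mu=2\mu+\zeta$, and $\|U^\top U\|_F\le1$. The last term in (6) then has absolute value at most

$$\frac12(\nu+\mu)\Big(t_j\psi_j+\frac{\langle U^\top U,G_j\rangle}{t_j}\Big)\le\alpha_j+\Big(\frac{t_j}2+\frac2{t_j}\Big)m_j,\qquad\alpha_j:=t_j\mu(L_j)+\frac{\mu(q_j1_{L_j})}{t_j}.$$

Set $\beta_j=(u_j+t_j/2+2/t_j)/\sqrt n$. By (5),

$$\mathbb E\alpha_j\le2t_j\mu(L_j)\le C(\ell\gamma+n^{-1/4}),\qquad(\mathbb E\beta_j^2)^{1/2}\le C(\ell\gamma+n^{-1/4}).$$

We have $|\zeta(h)|\le\sum_j(\alpha_j+\beta_j\sqrt n\,m_j)$. By (7), the choice $\alpha=\sum_j\alpha_j$ and $\beta^2=3(J+1)\sum_j\beta_j^2$ proves (b). ∎

## B Proofs of Section 4

For a bounded function $f$, let $\zeta_f$ be the signed measure $(f-\mu(f))\mu$.

**Lemma 4.** *Suppose that $s_n\ge C_0\ell^2/\sqrt n$, with $C_0$ large enough. There are a function $a:B\to[0,1]$, a number $\lambda\ge1/2$ and a random pair $(\omega,b)\in\mathbb R^d\times\mathbb R$ such that, with*

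$$p=\mu(a),\qquad\chi(x)=\cos(\langle\omega,x\rangle+b),\qquad f=a\chi,$$

*the following hold.*

*(a) $p\ge cs_n/\ell^2$ and $p/\lambda\ge c\Delta_n$.*

*(b) The function $\Gamma(x,y)=\mathbb Ef(x)f(y)$ takes values in $[0,1]$, and $\int\Gamma(x,y)\,d\mu(y)\le1/n$ for all $x$. For every square-integrable $\varphi$ with values in a separable Hilbert space,*

$$\mathbb E\|\mu(f\varphi)\|^2\le\mu(\|\varphi\|^2)/n.\tag{8}$$

*(c) The event $\mathcal G=\{|\omega|\le6\lambda,\ \zeta_f(\chi)\ge p/8\}$ has probability at least $1/29$.*

*Proof.* Choose $A$ with $\|A\|_F\le1$ and $w_n(A)\ge s_n/2$. By Lemma 3(a), $\gamma:=\gamma(A)\ge cs_n/\ell^2$. We take $C_0$ so large that $\gamma\ge24/\sqrt n$.

Let $r=r_j$ be a scale attaining the maximum in the definition of $\gamma$. Of the two functions

$$1_{L_j}\qquad\text{and}\qquad\sum_{Q\in\mathcal Q_j}\big(n\mu(Q^\circ)\big)^{-1/2}1_{Q^\circ},$$

let $a$ be the one with the larger $\mu$-integral. By Lemma 1(b), $0\le a\le1$, and the second function has integral at least $Z_j/\sqrt{2n}$. Hence $pr\ge\gamma/3$, and in particular $p\ge\gamma/6\ge4/\sqrt n$. Setting $\lambda=\sqrt{2\ell}/r$ gives (a).

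Let $\omega\sim\mathcal N(0,\lambda^2A^\top A)$, and let $b$ be independent and uniform on $[0,2\pi]$. Then

$$\Gamma(x,y)=\tfrac12a(x)a(y)\exp\big(-\lambda^2|A(x-y)|^2/2\big).$$

Fix $x$ with $a(x)>0$. The points $y$ with $|A(x-y)|>r$ contribute at most $e^{-\ell}/2=1/(2n)$ to $\int\Gamma(x,y)\,d\mu(y)$. The other points also contribute at most $1/(2n)$. For the first choice of $a$, this is Lemma 1(d). For the second, those points with $a(y)>0$ lie in the core $Q^\circ$ containing $x$, and $a(x)^2\mu(Q^\circ)=1/n$.

For scalar $h$, the inequality $|h(x)h(y)|\le(h(x)^2+h(y)^2)/2$ now gives

$$\mathbb E\,\mu(fh)^2=\iint\Gamma(x,y)h(x)h(y)\,d\mu(x)\,d\mu(y)\le\mu(h^2)/n.$$

Summing over an orthonormal basis proves (8).

Finally, $\zeta_f(\chi)=\mu(a\chi^2)-\mu(f)\mu(\chi)\le2p$. By (8), $\mathbb E|\mu(f)|\le n^{-1/2}$, so

$$\mathbb E\,\zeta_f(\chi)\ge p/2-n^{-1/2}\ge p/4.$$

It follows that $\mathbb P(\zeta_f(\chi)\ge p/8)\ge1/16$. Since $\mathbb E|\omega|^2\le\lambda^2$, we also have $\mathbb P(|\omega|>6\lambda)\le1/36$. This proves (c). ∎

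**Lemma 5.** *In the setting of Lemma 4, suppose that $|\omega|\le6\lambda$ and that $\nu,\nu'\in\mathcal P(B)$ satisfy $(\nu-\nu')(\chi)\ge p/96$. Then $\overline{\mathcal W}(\nu,\nu')\ge c\Delta_n$ and $d_{\mathcal F_1}(\nu,\nu')\ge c\Delta_n^2$.*

*Proof.* The function $\chi$ is a $6\lambda$-Lipschitz ridge function, so the first bound follows from Lemma 4(a). For the second, write $\chi(x)=g(\langle\theta,x\rangle)$ with $|\theta|=1$, $|g'|\le6\lambda$ and $|g''|\le36\lambda^2$. For $u\in[-1,1]$,

$$g(u)=g(-1)+g'(-1)(u+1)_++\int_{-1}^1g''(z)(u-z)_+\,dz.$$

Each neuron here has parameter norm at most $\sqrt2$. Hence $p/96\le C\lambda^2d_{\mathcal F_1}(\nu,\nu')$. Since $p\le1$, we have $p/\lambda^2\ge(p/\lambda)^2\ge c\Delta_n^2$. ∎

**Proof of Theorem 1.**

(i) Let $\nu_f=\mu+\zeta_f/6$. This is a probability measure with density in $[2/3,4/3]$ with respect to $\mu$. Applying (8) to $\varphi-\mu(\varphi)$ gives

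$$\mathbb E\big[\mathrm{MMD}_k^2(\mu,\nu_f)\mid\mathcal G\big]\le\tfrac{29}{36}\,\eta_n(k)^2.$$

So some outcome in $\mathcal G$ has $\mathrm{MMD}_k(\mu,\nu_f)\le\eta_n(k)$. For this outcome $(\nu_f-\mu)(\chi)\ge p/48$, and Lemma 5 applies.

(ii) Put $t=\ell^2(s_n+n^{-1/4})$. Consider the functions $g(U\cdot)$ with $\|U\|_F\le1$, $g$ 1-Lipschitz and $g(0)=0$. By Arzelà–Ascoli, this class contains a finite $t$-net $h_i=g_i(U_i\cdot)$, $1\le i\le m$, for the uniform norm on $B$.

Let $\mathcal K$ be the convex set of bounded kernels with $\int k(x,x)\,d\mu\le1$. For $k\in\mathcal K$, define

$$e_i(k)=\sup_{\nu\in\mathcal P(B)}\big[(\nu-\mu)(h_i)-tn\,\mathrm{MMD}_k^2(\mu,\nu)\big]\in[0,2].$$

Since $\mathrm{MMD}_k^2$ is linear in $k$, each $e_i$ is convex.

Given a probability vector $\pi$, let $A=(\sum_i\pi_iU_i^\top U_i)^{1/2}$. Then $\|A\|_F\le1$, and Lemma 2 gives $\gamma(A)\le C(s_n+n^{-1/2})$. We apply Lemma 3(b) with $i\sim\pi$, together with the inequality $\beta z-tz^2\le\beta^2/(4t)$. This yields

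$$\sum_i\pi_ie_i(k_A)\le\mathbb E\alpha+\frac{\mathbb E\beta^2}{4t}\le C_*t\tag{9}$$

for an absolute constant $C_*$.

The set $E=\{z\in\mathbb R^m:\ z\ge e(k)\text{ coordinatewise for some }k\in\mathcal K\}$ is convex. Suppose that it were disjoint from the open convex set $\{z:\max_iz_i<2C_*t\}$. A separating hyperplane would then give a probability vector $\pi$ with $\langle\pi,z\rangle\ge2C_*t$ on $E$, contradicting (9).

Hence some $k\in\mathcal K$ has $e_i(k)<2C_*t$ for all $i$. For this kernel and every $\nu$,

$$\mathcal S(\mu,\nu)\le2t+2C_*t+tn\,\mathrm{MMD}_k^2(\mu,\nu).$$

(iii) Apply Lemmas 2 and 3(a) with $A=I$.

The upper bound in (2) follows from (ii) and (iii). The lower bound follows from (i) when its hypothesis holds. Otherwise the left side of (2) is nonpositive for a suitable $C$. ∎

**Remark 1.** Let $\bar k$ be the kernel of $\varphi-\mu(\varphi)$. Under $\mu$, the one-sample U-statistic for $\mathrm{MMD}_k^2$ has standard deviation $\sqrt{2/(n(n-1))}\,\|\bar k\|_{L^2(\mu\otimes\mu)}$. Suppose that the hypothesis of Lemma 4 holds with $n^2$ in place of $n$. Then $\|\Gamma\|_{L^2(\mu\otimes\mu)}\le1/n$, and

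$$\mathbb E\big[\mathrm{MMD}_k^2(\mu,\nu_f)\mid\mathcal G\big]\le\tfrac{29}{36}\iint\bar k\,\Gamma\,d\mu\,d\mu\le\|\bar k\|_{L^2(\mu\otimes\mu)}/n.$$

So some $\nu$ with $\overline{\mathcal W}(\mu,\nu)\ge c\Delta_{n^2}$ has squared MMD at most that standard deviation.

**Proof of Proposition 1.** For $X\sim\mu$ and $\|A\|_F\le1$, we have $w_n(A)\le2\mathbb E|AX|\le2/\sqrt d\le n^{-1/2}$.

Let $t=n^{-1/4}/2$. For a unit vector $\theta$, let $\nu_\theta$ be uniform on $\{x\in\mathbb S^{d-1}:|\langle\theta,x\rangle|=t\}$. Testing with $|\langle\theta,\cdot\rangle|$ gives

$$\overline{\mathcal W}(\mu,\nu_\theta)\ge t-d^{-1/2}\ge n^{-1/4}/4.$$

Consider the operator on $L^2(\mu)$ that sends $h$ to $\theta\mapsto\nu_\theta(h)$. By the Funk–Hecke formula, it annihilates spherical harmonics of odd degree, and multiplies those of even degree $j$ by the value $P_{j,d}(t)$ of the Legendre polynomial. Laplace's formula [13, Chapter 2] states that

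$$P_{j,d}(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi_1\big)^j,\qquad\xi\text{ uniform on }\mathbb S^{d-2}.$$

The base has modulus at most one. So for $j\ge2$,

$$|P_{j,d}(t)|\le t^2+\frac1{d-1}\le n^{-1/2}.$$

Applying this to the coordinates of $\varphi-\mu(\varphi)$ gives $\int\mathrm{MMD}_k^2(\mu,\nu_\theta)\,d\mu(\theta)\le\eta_n(k)^2$ for every kernel. Hence some $\nu_\theta$ is admissible in the definition of $R_n$. ∎

## C Proofs of Section 5

We use two standard facts. First, for vectors $v_1,\dots,v_n$ in a seminormed space and independent standard Gaussians $g_i$ [15, Section 4.2],

$$c\,\mathbb E\Big\|\sum_i\varepsilon_iv_i\Big\|\le\mathbb E\Big\|\sum_ig_iv_i\Big\|\le C\sqrt\ell\ \mathbb E\Big\|\sum_i\varepsilon_iv_i\Big\|.\tag{10}$$

Second, independent positive semidefinite $n\times n$ matrices $V_j$ of operator norm at most $R$ satisfy [23, Theorem 5.1.1]

$$\mathbb E\Big\|\sum_jV_j\Big\|_{\rm op}\le2\Big\|\sum_j\mathbb EV_j\Big\|_{\rm op}+R\ell.\tag{11}$$

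**Proof of Theorem 2.** Write $\|\cdot\|=\|\cdot\|_{\mathcal F}$, and take $f$ from Lemma 4. Let $X_i,Y_i$, $1\le i\le n$, be independent samples from $\mu$. Put

$$v_i=\frac{\delta_{X_i}-\delta_{Y_i}}n,\qquad S_f=\sum_if(X_i)v_i.$$

For fixed $f$ we have $\mathbb ES_f=\zeta_f$, so $\|\zeta_f\|\le\mathbb E_{X,Y}\|S_f\|$.

Take independent copies $f_1,\dots,f_n$ of $f$, and let $\Xi$ be the matrix with entries $\Xi_{ji}=f_j(X_i)$. By Hölder's inequality, (3) and (10),

$$\frac1n\sum_j\|S_{f_j}\|\le CTn^{-1/q}\,\mathbb E_g\Big\|\sum_i(\Xi^\top g)_i\,v_i\Big\|.$$

The covariance of $\Xi^\top g$ is at most $\|\Xi\|_{\rm op}^2I$. We add an independent Gaussian vector to make it equal, and apply Jensen's inequality and (10). This bounds the last expectation by

$$C\sqrt\ell\,\|\Xi\|_{\rm op}\ \mathbb E_\varepsilon\Big\|\sum_i\varepsilon_iv_i\Big\|.$$

The sum $\sum_i\varepsilon_iv_i$ has the law of a difference of two independent copies of $\mu_n$. Taking expectations and using Cauchy–Schwarz gives

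$$\mathbb E\|\zeta_f\|\le CTn^{-1/q}\sqrt\ell\,\big(\mathbb E\|\Xi\|_{\rm op}^2\big)^{1/2}\eta_n(\mathcal F).\tag{12}$$

Given the $X_i$, the rows of $\Xi$ are independent and have squared norm at most $n$. Their second moment matrix is $(\Gamma(X_i,X_l))_{i,l}$. Its operator norm is at most $1+\max_iz_i$, where $z_i=\sum_{l\ne i}\Gamma(X_i,X_l)$. By Lemma 4(b),

$$\mathbb E[e^{z_i}\mid X_i]\le\big(1+(e-1)/n\big)^n\le e^2,$$

so $\mathbb E\max_iz_i\le\ell+2$. Now (11) gives $\mathbb E\|\Xi\|_{\rm op}^2\le Cn\ell$.

Insert this in (12) and condition on $\mathcal G$, which costs a factor 29. Some outcome in $\mathcal G$ then satisfies the required bound for $\nu=\mu+\zeta_f/6$. Lemma 5 completes the proof. ∎

**Proof of Corollary 1.** Every metric $\rho$ on at most $2n$ points is dominated by a random tree metric whose expectation is at most $C\ell\rho$ [11]. The Wasserstein distance of a tree is a weighted $\ell^1$ norm. As observed in [6], it follows that the Wasserstein norm of $\rho$ on these points is within a factor $C\ell$ of an $L^1$ norm.

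By the Minkowski and Khintchine inequalities [12], $L^1$ norms satisfy (3) with $q=2$ and $T=\sqrt2$. So the Wasserstein norm satisfies (3) with $q=2$ and $T=C\ell$. Minkowski's inequality shows that averaging over $\rho$ preserves this bound.

Theorem 2 gives $\nu$ with $\|\nu-\mu\|_{\mathcal F}\le C\ell^2\eta_n(\mathcal F)$, where we may take $C\ge1$. The probability measure $\mu+(\nu-\mu)/(C\ell^2)$ has the stated properties. ∎

## D Proofs of Section 6

We use Kleitman's theorem [14]. It states that if $m$ vectors in a Hilbert space have norm at least $\tau$, then their sum with independent uniform signs lies in any given set of diameter less than $2\tau$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$.

**Proof of Theorem 3.**

*Step 1: the model.* Apply Lemma 4 with $N$ in place of $n$. If $C_1$ is large enough, its hypothesis holds and $p\ge200/\sqrt n$. In particular $n\ge200^2$.

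Draw $M$ independent copies $(\chi_i,f_i)$, each conditioned on $\mathcal G$, and put $\bar f_i=f_i-\mu(f_i)$. For $i\ne j$, we apply (8) to the functions $\bar f_j$ and $\chi_j-\mu(\chi_j)$. This shows that $\mu(\bar f_i\bar f_j)^2$ and $\mu(\bar f_i\chi_j)^2$ each have expectation at most $29/N$. We can therefore fix an outcome with

$$\sum_{i\ne j}\big[\mu(\bar f_i\bar f_j)^2+\mu(\bar f_i\chi_j)^2\big]\le\frac{58M^2}N\le\frac1n.\tag{13}$$

Set $\nu_i=(1+\bar f_i/6)\mu$.

*Step 2: proof of (i).* We have $(\nu_i-\mu)(\chi_i)\ge p/48$. Every other $\nu\in\mathcal M$ satisfies $|(\nu-\mu)(\chi_i)|\le2/\sqrt n\le p/100$, either by (13) or because $\epsilon\le1/n$. Hence $(\nu_i-\nu)(\chi_i)\ge p/96$, and Lemma 5 applies.

*Step 3: choice of the truth.* Translate $\varphi$ so that $\mu(\varphi)=0$, which changes no MMD. By (13), the Gram matrix of the $\bar f_i$ in $L^2(\mu)$ has operator norm at most 2. Therefore $\sum_i\|\mu(\bar f_i\varphi)\|^2\le2\tau^2$. Choose $i$ with

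$$\|\nu_i(\varphi)\|\le\tau/\sqrt M=\tau n^{-9/2}.\tag{14}$$

For the sample $X_1,\dots,X_n$ from $\nu_i$, put

$$z=\frac1n\sum_l\varphi(X_l),\qquad V=\frac1n\sum_l\|\varphi(X_l)\|^2.$$

*Step 4: the sampling noise is not too small.* Let $(X_l')$ be an independent copy of the sample, and let $Y_l=\varphi(X_l)-\varphi(X_l')$. The bounds $\frac23\mu\le\nu_i\le\frac43\mu$ and (4) give

$$\mathbb E\|Y_l\|^2\ge\tfrac43\tau^2,\qquad\mathbb E\|Y_l\|^4\le22\sqrt n\,\tau^4.$$

By the Paley–Zygmund inequality, $\mathbb P(\|Y_l\|\ge\tau)\ge c/\sqrt n$. By Chebyshev's inequality, at least $c\sqrt n$ indices satisfy $\|Y_l\|\ge\tau$, except with probability $C/\sqrt n$.

The $Y_l$ are symmetric, so we may multiply them by independent uniform signs. Condition on the $Y_l$ and on the signs of the indices with $\|Y_l\|<\tau$. Kleitman's theorem then gives

$$\mathbb P\big(n\|z\|\le\tau/4\big)^2\le\mathbb P\Big(\Big\|\sum_lY_l\Big\|\le\tau/2\Big)\le Cn^{-1/4}.$$

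Also $\mathbb EV\le\frac43\tau^2$. With Markov's inequality, we conclude that with probability at least $1-Cn^{-1/8}$,

$$\|z\|\ge\frac\tau{4n}\qquad\text{and}\qquad V\le\frac{n\tau^2}{16}.\tag{15}$$

*Step 5: one memorized point beats the truth.* Assume (15) and let $\epsilon=n^{-3}$. Then $\epsilon V\le\|z\|^2$, so

$$\frac1n\sum_l\|z-\epsilon\varphi(X_l)\|^2=(1-2\epsilon)\|z\|^2+\epsilon^2V\le(1-\epsilon)\|z\|^2.$$

Hence, for some $l$,

$$\mathrm{MMD}_k\big((1-\epsilon)\mu+\epsilon\delta_{X_l},\ \hat\nu\big)\le\Big(1-\frac\epsilon2\Big)\|z\|\le\|z\|-\frac\tau{8n^4}.$$

On the other hand, (14) gives $\mathrm{MMD}_k(\nu_i,\hat\nu)\ge\|z\|-\tau n^{-9/2}$. This is strictly larger, because $n>64$. ∎
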